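# The Price of Limited Observation in Trace-Norm Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hazan and Koren (2012) showed that Ridge and Lasso regression can be learned from two attributes per example, reading no more attributes in total than full-information algorithms do. We prove that this is impossible for trace-norm regression. When $k$ entries of each $n\times n$ example are observed, accuracy $\varepsilon$ requires $\Omega\big(\frac{n^2}{k\varepsilon^2}(1+\frac nk)\big)$ examples. An efficient algorithm matches this bound up to a constant factor for $2\le k\le n^{1.99}$.

Changing the attributes does not remove the obstruction. Let the learner replace the entries by any fixed dictionary of $e^\ell$ linear measurements. For constant $k$ and $\varepsilon$, the best sample complexity is $\tilde\Theta(n^2/\ell+n^3/\ell^3)$. Recovering the full-information attribute count thus takes a dictionary of size $\exp(\tilde\Theta(n^{1/3}))$. We also obtain tight high-accuracy bounds for all Schatten norms between the trace norm and the Frobenius norm.

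## 1 Introduction

When measurements are expensive, a learner may have to train on examples that it sees only in part. In the limited attribute observation (LAO) setting, it chooses $k$ of the $d$ attributes of each training example. Cesa-Bianchi et al. (2010) asked whether this restriction increases the total number of attributes that must be read. Hazan and Koren (2012) showed that for Ridge and Lasso regression it does not: the full-information sample bounds grow by a factor of only $d/k$.

We ask how far this principle extends. The natural next case is trace-norm regression, the matrix analogue of the Lasso and the standard convex method for learning low-rank predictors. Each example is an $n\times n$ matrix, so $d=n^2$. With full information, $O(\log n/\varepsilon^2)$ examples suffice (Kakade et al., 2012). This amounts to $O(d\log d/\varepsilon^2)$ attributes, exactly as for the Lasso.

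Here the principle fails by a polynomial factor. With a constant budget per example, the total number of attributes needed is $\Theta(d^{3/2}/\varepsilon^2)$. The penalty disappears only when the budget reaches about $\sqrt d$. Table 1 gives the number of examples needed for excess risk $\varepsilon$.

| Regression | New bound | Prev. bound |
|---|---|---|
| Trace norm | $\Theta\left(\frac{n^2}{k\varepsilon^2}+\frac{n^3}{k^2\varepsilon^2}\right)$ | $O\left(\frac{n^4}{k\varepsilon^2}\right)$ |
| Trace norm, best dictionary of size $e^\ell$ | $\tilde\Theta\left(\frac{n^2}{\ell}+\frac{n^3}{\ell^3}\right)$ | none |
| Schatten norm, $1<p\le2$ | $\Theta_p\left(\frac{n^2}{k\varepsilon^2}+\frac{n^{1+2/p}}{k^2\varepsilon^2}\right)$ | $O\left(\frac{n^{4/p}}{k\varepsilon^2}\right)$ |

*Table 1. Sample complexity for $k\ge2$. The first row is for $k\le n^{1.99}$ and $1/n\le\varepsilon\le c$. The second is for fixed $k$, fixed $\varepsilon\le c$ and $C\log n\le\ell\le n$. The third is for $n^{-2}\le\varepsilon\le cn^{1/2-1/p}$. The previous bounds come from the Ridge algorithm of Hazan and Koren, run with projections onto the relevant ball.*

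In Ridge and Lasso regression, one well-chosen attribute estimates the prediction with bounded variance. In the spectral-norm ball, by contrast, a rank-one signal with entries of order $1/n$ can sit under noise with entries of order $1/\sqrt n$. This inflates the variance of the usual estimator by a factor of $n$. Our lower bounds show that no learner avoids this cost, however it selects and uses the attributes.

### 1.1 Related work

The LAO model goes back to Ben-David and Dichterman (1998). After Hazan and Koren, Kukliansky and Shamir (2015) improved the Ridge and Lasso bounds for attributes with uneven second moments. Bullins et al. (2016) proved limits on the attainable precision for non-smooth losses, and for the squared loss with a single attribute. Our lower bounds concern the squared loss with two or more attributes, where every precision is attainable and the question is its cost.

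Gonen et al. (2016) study principal component analysis from partially observed vectors, and Kotłowski and Neu (2019) study a bandit version of it. In the trace regression literature (e.g., Rohde and Tsybakov, 2011) the covariates are fully observed. We know of no earlier lower bound for our problem beyond those inherited from the vector case. For instance, placing a Ridge instance in one row gives $\Omega(n/(k\varepsilon^2))$ when $\varepsilon\ge1/\sqrt n$.

Our results have a geometric counterpart. Gordon and Lewis (1974) showed that every basis of the Schatten $p$-class has unconditional constant $\Omega(n^{|1/p-1/2|})$. The penalty we find for constant $k$ is the square of this quantity, although the proofs do not use their theorem. The techniques we borrow are credited where they appear.

## 2 Setting and Result Statement

### 2.1 Matrix regression

For matrices, $\langle W,X\rangle=\operatorname{tr}(W^\top X)$, and $\|W\|_p$ is the $\ell_p$ norm of the singular values. Thus $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|_\infty$ are the trace, Frobenius and spectral norms. For vectors, $|u|$ is the Euclidean norm and $|u|_1$ is the $\ell_1$ norm. The letters $c,C,n_0$ denote positive absolute constants, and $\tilde\Theta$ hides powers of $\log n$.

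Fix $p\in[1,2]$ and let $1/p+1/q=1$. A distribution of pairs $(X,y)\in\mathbb R^{n\times n}\times\mathbb R$ is *admissible* if $\|X\|_q\le1$ and $|y|\le1$ almost surely. The problem is
$$\min_{\|W\|_p\le1}L(W),\qquad L(W)=\tfrac12\mathbf E(\langle W,X\rangle-y)^2 .$$
The case $p=1$ is trace-norm regression, and $p=2$ is Ridge regression. We write
$$\kappa=n^{2/p-1}=\max_{\|X\|_q\le1}\|X\|_2^2 .$$

A *dictionary* is a finite set $\mathcal M$ of matrices, fixed before any data are seen. The attributes of $X$ are the numbers $\langle M,X\rangle$ for $M\in\mathcal M$. Unless stated otherwise, they are the entries of $X$.

The learner receives $m$ independent examples, sees their labels, and reads at most $k\le n^2$ attributes of each. Every choice may depend on everything read so far. The learner outputs $\hat W$ with $\|\hat W\|_p\le1$. It is *$\varepsilon$-accurate* if
$$\mathbf E L(\hat W)\le\min_{\|W\|_p\le1}L(W)+\varepsilon$$
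for every admissible distribution.

### 2.2 Limitations on LAO matrix regression

In the following three theorems, $n\ge n_0$. The first is our main result. Its range $\varepsilon\ge1/\sqrt d$ is the same as in the Ridge lower bound of Hazan and Koren.

**Theorem 2.1.** *Let $p=1$ and $1/n\le\varepsilon\le c$. Every $\varepsilon$-accurate learner needs*
$$m=\Omega\left(\frac{n^2}{k\varepsilon^2}\Big(1+\frac nk\Big)\right).$$

A similar bound holds for any dictionary, however redundant or ill-conditioned.

**Theorem 2.2.** *Let $p=1$ and $1/n\le\varepsilon\le c$. Let $\mathcal M$ be any dictionary and put $\omega=k\log(2|\mathcal M|)$. Every $\varepsilon$-accurate learner needs*
$$m=\Omega\left(\frac{n^2}{k\omega\varepsilon^2}\Big(1+\frac n{k\omega^2}\Big)\right).$$
*If $\mathcal M$ is an orthonormal basis, this holds with $\omega=\log n$.*

The penalty is present for every $p<2$.

**Theorem 2.3.** *Let $1<p\le2$ and $n^{-2}\le\varepsilon\le c$. Every $\varepsilon$-accurate learner needs*
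$$m=\Omega_p\left(\frac{n^2}{k\varepsilon^2}\Big(1+\frac{\min\{\kappa,\varepsilon^{-2}\}}k\Big)\right).$$
*If $\varepsilon\ge1/n$, it also needs $m=\Omega\big(n^{4/p-1}/(k^2\varepsilon^2)\big)$.*

### 2.3 Algorithmic results

For trace-norm regression we give an efficient algorithm with excess risk
$$O\left(\sqrt{\frac{n^2}{km}\Big(1+\frac nk\Big)}\right)$$
for $2\le k\le n^{1.99}$. For larger $k$, the sample size grows by at most a factor $O(\log n)$ (Theorem 4.1). Theorem 4.4 matches Theorem 2.2 for fixed $k$ and $\varepsilon$, up to logarithms. Theorem 4.5 matches Theorem 2.3 when $\varepsilon^2\le1/\kappa$.

## 3 Lower Bounds for LAO Matrix Regression

### 3.1 The construction

All three theorems use one construction. Let $A=ab^\top$ for unit vectors $a,b$, and let $F_1,\dots,F_D$ be matrices orthogonal to $A$. These are known to the learner.

A hidden vector $s$ is drawn once, uniformly from $[-1,1]^D$, and we put $S=\sum_is_iF_i$. Each example is
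$$X=\frac A4+\xi\Big(\frac A4+\delta S\Big)+\sigma Z,\qquad y=\frac14,\qquad\sigma=\frac{\sqrt\kappa}{12n}.\tag{1}$$
Here $\xi$ is a fresh uniform sign, $Z$ is a fresh matrix of independent standard Gaussians, and $\delta$ is a constant multiple of $\varepsilon$.

To fit the label, a predictor must correlate with $A$. It then picks up the nuisance $\xi$, and it can cancel part of this nuisance only by knowing $S$. But $S$ does not affect the mean of $X$. An example is informative about $S$ only to the extent that it reveals $\xi$.

We use two families of matrices $F_i$, each with a scale $\rho$.

* **Rank one.** Here $D=n$, $\rho=1$ and $F_i=e_iv^\top/\sqrt n$, where $v$ is a unit vector orthogonal to $b$.
* **High rank** (for $p>1$). Here $b$ is supported on the first $\lfloor n/2\rfloor$ coordinates and $\rho=\kappa$. The $F_i$ are the $D=n\lceil n/2\rceil$ matrices $c_1(\sqrt\kappa/n)\,e_je_l^\top$ with $l>\lfloor n/2\rfloor$.

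An $n\times n$ matrix with independent centered entries in $[-1,1]$ has spectral norm $O(\sqrt n)$, both in expectation and with probability $1-2e^{-n}$ (Vershynin, 2018, Theorem 4.4.5). We fix $c_1\le1$ so that the high-rank family has $\|S\|_\infty\le n^{-1/q}$ in both senses. Both families then satisfy, for an absolute constant $c_0\in(0,1)$,
$$\|S\|_2^2\le\rho,\qquad\|S\|_p\le\rho,\qquad\mathbf E\|S\|_2^2\ge c_0\rho,\qquad\Pr[\|S\|_q>1]\le2e^{-n}.\tag{2}$$
We set $\delta=192\varepsilon/c_0$.

### 3.2 Analysis

Let $\hat s$ be the posterior mean of $s$ given the learner's observations and random seed, when it is run on (1). The analysis rests on two lemmas, proved in Appendix A. The first says that an accurate learner has learned a constant fraction of $s$.

**Lemma 3.1.** *Let $\varepsilon\le c$, with $\varepsilon\ge1/n$ for the rank-one family and $\varepsilon\ge n^{-2}$ for the high-rank family. If the learner is $\varepsilon$-accurate and $m\le n^{10}$, then $\mathbf E|\hat s|^2\ge c'D$. The constant $c'>0$ is absolute for the rank-one family and depends only on $p$ for the high-rank family.*

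The second lemma limits how fast $s$ can be learned. Let $\Pi$ range over the orthogonal projections onto spans of at most $k$ dictionary elements, and define
$$\lambda=\max_\Pi\sum_i\|\Pi F_i\|_2^2,\qquad\mu=\frac1{\sigma^2}\,\mathbf E_s\max_\Pi\Big\|\Pi\Big(\frac A4+\delta S\Big)\Big\|_2^2 .$$
The first quantity measures how much of $S$ one example exposes. The second is the best signal-to-noise ratio available for $\xi$.

**Lemma 3.2.** *Every learner has $\mathbf E|\hat s|^2\le Cm\,\delta^2\sigma^{-2}\lambda\min\{1,\mu\}$.*

All the claimed lower bounds are below $n^{10}$, so we may assume $m\le n^{10}$. The two lemmas then give
$$m=\Omega\left(\frac{c'D\sigma^2}{\lambda\varepsilon^2}\Big(1+\frac1\mu\Big)\right).\tag{3}$$

*Proof (of Theorems 2.1 and 2.3).* Let $a$ have all coordinates $1/\sqrt n$. Let $b$ and $v$ be the normalized indicators of the first $\lfloor n/2\rfloor$ and the last $\lceil n/2\rceil$ coordinates. Each $\Pi$ keeps at most $k$ entries.

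In the rank-one family, the $F_i$ have disjoint supports, and all entries of $A$, $F_i$ and $S$ are $O(1/n)$. Hence $\lambda=O(k/n^2)$ and $\mu=O(k/\kappa)$. By (3),
$$m=\Omega\left(\frac{n\kappa}{k\varepsilon^2}\Big(1+\frac\kappa k\Big)\right).$$
For $p=1$ we have $\kappa=n$, which gives Theorem 2.1. For $p>1$ we obtain the second claim of Theorem 2.3.

In the high-rank family, the $F_i$ again have disjoint supports, and the entries of $F_i$ and $S$ are $O(\sigma)$. Hence $\lambda=O(k\sigma^2)$ and $\mu=O(k/\kappa+k\varepsilon^2)$. Since $D\ge n^2/2$, (3) gives the first claim of Theorem 2.3. ∎

For a general dictionary we choose $a,b,v$ at random and use a standard maximal inequality.

**Lemma 3.3.** *Let $u$ be uniform on the unit sphere of $\mathbb R^n$, or uniform on $[-1,1]^n/\sqrt n$. If $Q_1,\dots,Q_J\succeq0$ have trace at most $\tau$, then $\mathbf E\max_ju^\top Q_ju\le C\tau\log(2J)/n$.*

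*Proof (of Theorem 2.2).* Use the rank-one family. Let $(b,v)$ be a uniformly random orthonormal pair, and let $a$ be an independent uniform unit vector.

There are at most $|\mathcal M|^k$ nonzero projections $\Pi$. For each one, take an orthonormal basis $\{M_j\}$ of its range and put $Q_\Pi=\sum_jM_j^\top M_j$. This matrix has trace at most $k$. Since $\sum_i\|\Pi F_i\|_2^2=v^\top Q_\Pi v/n$, Lemma 3.3 gives
$$\mathbf E\lambda=O(k\omega/n^2).$$

For fixed $v$, the function $u\mapsto\|\Pi(uv^\top)\|_2^2=\sum_j(u^\top M_jv)^2$ is a positive semidefinite quadratic form with trace $v^\top Q_\Pi v$. Apply Lemma 3.3 first to $u=s/\sqrt n$ and then to $v$. This gives
$$\mathbf E\max_\Pi\|\Pi S\|_2^2=O(k\omega^2/n^2).$$
The same argument applies to $A=ab^\top$. As $\sigma^2=1/(144n)$, we get $\mathbf E\mu=O(k\omega^2/n)$.

By Markov's inequality, some choice of $a,b,v$ makes both $\lambda$ and $\mu$ at most three times their means. Substituting in (3) proves the first claim.

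If $\mathcal M$ is an orthonormal basis, each maximum over $\Pi$ is at most $k$ times the corresponding maximum over single basis elements. The same estimates therefore hold with $\omega=\log(2n^2)$. ∎

## 4 Algorithms for LAO Matrix Regression

Let $k\ge2$ and $k'=\lfloor k/2\rfloor$. Following Hazan and Koren, we estimate the gradient $(\langle W,X\rangle-y)X$ by a product of independent estimates of its two factors.

For the first factor we average $k'$ copies of their estimator, which builds on Clarkson et al. (2012). Draw entries $J_1,\dots,J_{k'}$ independently with probabilities $W[J]^2/\|W\|_2^2$, and set
$$\phi=\frac1{k'}\sum_{i=1}^{k'}\frac{\|W\|_2^2\,X[J_i]}{W[J_i]}-y.\tag{4}$$
If $W=0$, set $\phi=-y$. Given the example, $\phi$ has mean $\langle W,X\rangle-y$ and variance at most $\|W\|_2^2\|X\|_2^2/k'$. For $\|W\|_p\le1$, therefore,
$$\mathbf E[\phi^2\mid X,y]\le V:=4+\kappa/k'.$$

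### 4.1 Trace-norm regression

Let $N=2n$ and $\mathcal H(X)=\begin{pmatrix}0&X\\X^\top&0\end{pmatrix}$. A *density matrix* is an $N\times N$ matrix $P\succeq0$ of trace one. Let $W(P)$ be twice its upper right block, so that $\langle W(P),X\rangle=\operatorname{tr}(P\mathcal H(X))$. The maximum of this expression over $P$ is $\|X\|_\infty$. Hence the matrices $W(P)$ form exactly the trace-norm unit ball.

Matrix multiplicative weights would lose a logarithmic factor. We use instead the resolvent potential of Batson et al. (2012), in the online form of Allen-Zhu et al. (2015). We add a second-order correction of the kind used by Steinhardt and Liang (2014), and we sample entries according to the diagonal of the resolvent.

> **Algorithm 1.** Parameters: an integer $r\ge1$ and $\eta>0$.
>
> Set $\Theta_1=0$. For $t=1,\dots,m$:
>
> 1. Find $\beta_t$ such that $B_t=(\beta_tI+\Theta_t)^{-1}\succ0$ and $\operatorname{tr}B_t^{r+1}=1$.
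> 2. Set $P_t=B_t^{r+1}$ and $W_t=W(P_t)$. Compute $\phi_t$ from $W_t$ and $(X_t,y_t)$ by (4).
> 3. Draw $k'$ pairs $(i,j)$ independently with probabilities $\pi_{ij}=\dfrac{B_t[i,i]+B_t[n+j,n+j]}{n\operatorname{tr}B_t}$.
> 4. Read these entries, and let $\tilde X_t$ be the average of the matrices $X_t[i,j]\,e_ie_j^\top/\pi_{ij}$.
> 5. Set $G_t=\phi_t\mathcal H(\tilde X_t)$ and $\Theta_{t+1}=\Theta_t+\eta G_t+r\eta^2G_tB_tG_t$.
>
> Output $\bar W=\frac1m\sum_tW_t$.

Each iteration needs one eigendecomposition and one monotone scalar search.

**Theorem 4.1.** *For $p=1$ and a suitable $\eta$, Algorithm 1 satisfies*
$$\mathbf EL(\bar W)\le\min_{\|W\|_1\le1}L(W)+4\sqrt{\frac rm\Big(4+\frac n{k'}\Big)\Big((2n)^{1/(r+1)}+\frac{2n^2}{k'}\Big)}.$$

For $k\le n^{2-\gamma}$, the choice $r=\lceil1/\gamma\rceil$ matches Theorem 2.1 up to a factor depending only on $\gamma$. For every $k$, the choice $r=\lceil\log N\rceil$ matches it up to $O(\log n)$.

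#### 4.1.1 Analysis

The proof combines a regret bound and a variance bound, both proved in Appendix A. Because of the second-order correction, the regret bound needs no assumption on the size of $G_t$.

**Lemma 4.2.** *For every density matrix $P$,*
$$\sum_t\operatorname{tr}\big((P_t-P)G_t\big)\le\frac{2N^{1/(r+1)}}\eta+r\eta\sum_t\operatorname{tr}\big((P_t+P)G_tB_tG_t\big).$$

Let $\mathbf E_t$ denote expectation given the first $t-1$ iterations.

**Lemma 4.3.** *We have $\mathbf E_tG_t=\mathcal H(\nabla L(W_t))$ and $\mathbf E_t[G_tB_tG_t]\preceq\nu I$, where $\nu=V\big(1+nN^{r/(r+1)}/k'\big)$.*

*Proof (of Theorem 4.1).* Choose $P$ so that $W_\star=W(P)$ is optimal. By convexity,
$$L(W_t)-L(W_\star)\le\langle\nabla L(W_t),W_t-W_\star\rangle=\mathbf E_t\operatorname{tr}\big((P_t-P)G_t\big).$$
The two lemmas and Jensen's inequality give
$$\mathbf EL(\bar W)-L(W_\star)\le\frac{2N^{1/(r+1)}}{\eta m}+2r\eta\nu .$$
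Take $\eta^2=N^{1/(r+1)}/(r\nu m)$. ∎

### 4.2 Large dictionaries

**Theorem 4.4.** *Let $p=1$, $0<\varepsilon\le1/2$ and $C\log n\le\ell\le n$. There is a dictionary of size at most $e^\ell$ with an $\varepsilon$-accurate learner that reads two attributes per example and uses*
$$m=\Big(\frac{n^2}\ell+\frac{n^3}{\ell^3}\Big)\cdot\operatorname{poly}(1/\varepsilon,\log n)$$
*examples.*

The learner runs the Frank–Wolfe method (see Jaggi, 2013). It finds each step by a noisy power iteration, as in Hardt and Price (2014).

*Proof.* Let $h\le n$ be a positive integer. Let $\mathcal S$ be the set of integer vectors of $\ell_1$ norm at most $h$. Let $\mathcal A$ be a four-wise independent family of $O(n^2)$ sign vectors (Alon et al., 1986). The dictionary consists of all $ab^\top$ with $a,b\in\mathcal S\cup\mathcal A$. Its size is $n^{O(h)}$, so we can take $h=\Theta(\ell/\log n)$.

*Estimating the residual.* For a unit vector $u$, draw $h$ indices $i_j$ independently with probabilities $|u_i|/|u|_1$, and put
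$$\tilde u=\frac{|u|_1}h\sum_{j=1}^h\operatorname{sign}(u_{i_j})\,e_{i_j}.$$
This is a known multiple of an element of $\mathcal S$. It satisfies
$$\mathbf E\tilde u=u,\qquad\mathbf E\tilde u\tilde u^\top\preceq uu^\top+\frac{\sqrt n}h\operatorname{diag}(|u_i|),\qquad\mathbf E|\tilde u|^2\le1+\frac nh .$$
For independent $\tilde u,\tilde v$ and $\|X\|_\infty\le1$, it follows that
$$\mathbf E(\tilde u^\top X\tilde v)^2\le1+\frac{2\sqrt n}h+\frac n{h^2}\sum_{i,j}|u_i||v_j|X_{ij}^2\le\Big(1+\frac{\sqrt n}h\Big)^2.$$
The last step uses $|u_i||v_j|\le(u_i^2+v_j^2)/2$ and the fact that rows and columns of $X$ have norm at most one.

We keep $W$ as a convex combination of matrices $uv^\top$ with $|u|=|v|=1$. Sample one of them according to its weight. A single attribute then gives $\phi=\tilde u^\top X\tilde v-y$. Given the example, $\phi$ has mean $\langle W,X\rangle-y$ and second moment $O(1+n/h^2)$.

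*Multiplying by the gradient.* Let $\Gamma=\nabla L(W)$, so that $\|\Gamma\|_\infty\le2$. For a unit vector $z$, draw $a$ uniformly from $\mathcal A$, and use the second attribute to form
$$g=\phi\,(a^\top X\tilde z)\,a.$$
Then $\mathbf Eg=\Gamma z$. Four-wise independence gives $\mathbf E(e^\top a)^2(a^\top x)^2\le3|x|^2$ for every vector $x$ and unit vector $e$. Hence
$$\mathbf E(e^\top g)^2\le\tau:=C\,\frac nh\Big(1+\frac n{h^2}\Big),\qquad\mathbf E|g|^2\le n\tau .$$
Let $J=\lceil C\varepsilon^{-1}\log(n/\varepsilon)\rceil$, and average $g$ over $\lceil100n\tau J/\varepsilon^5\rceil$ examples. For any fixed unit vector $e$, Chebyshev's inequality shows that the error $\Delta$ satisfies
$$|\Delta|\le\frac\varepsilon{10},\qquad|e^\top\Delta|\le\frac{\varepsilon^2}{10\sqrt n}\tag{5}$$
with probability at least $1-2\varepsilon/J$. Products with $\Gamma^\top$ are estimated in the same way.

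*Power iteration.* Let $\Gamma_j$ alternate between $\Gamma$ and $\Gamma^\top$. Put $\gamma=\|\Gamma\|_\infty$, and let $f_j$ be unit vectors with $\Gamma_j^\top f_{j+1}=\gamma f_j$, namely the top singular vectors taken alternately. Start from a uniform unit vector $z_0$. For $j<J$, compute $x_j=\Gamma_jz_j+\Delta_j$ on fresh examples and normalize it to obtain $z_{j+1}$.

With probability $1-O(\varepsilon)$, we have $|f_0^\top z_0|\ge\varepsilon/\sqrt n$, and (5) holds at every step with $e=f_{j+1}$. Assume this event, and suppose $\gamma>\varepsilon$. As long as $|x_j|\le\gamma-\varepsilon$, induction gives
$$|f_{j+1}^\top z_{j+1}|\ge\frac{\gamma-\varepsilon/10}{\gamma-\varepsilon}\,|f_j^\top z_j|\ge\Big(1+\frac\varepsilon3\Big)|f_j^\top z_j| .$$
This cannot continue for $J$ steps. So the index $j$ that maximizes $|x_j|$ has
$$z_{j+1}^\top\Gamma_jz_j\ge|x_j|-|\Delta_j|\ge\gamma-2\varepsilon.$$
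We have found unit vectors with $u^\top\Gamma v\ge\gamma-2\varepsilon$. If $\gamma\le\varepsilon$, any pair has this property. Accounting for the failure event, $\mathbf E\,u^\top\Gamma v\ge\gamma-O(\varepsilon)$.

*The outer loop.* Replace $W$ by $W'=(1-\varepsilon)W-\varepsilon uv^\top$. Expanding the quadratic $L$ gives
$$L(W')\le L(W)-\varepsilon\big(\langle\Gamma,W\rangle+u^\top\Gamma v\big)+2\varepsilon^2 .$$
By convexity, $\langle\Gamma,W\rangle+\gamma$ is at least the excess risk of $W$. Each step therefore multiplies the expected excess risk by at most $1-\varepsilon$ and adds $O(\varepsilon^2)$. After $O(\varepsilon^{-1}\log(1/\varepsilon))$ steps it is $O(\varepsilon)$. The number of examples is $n\tau\cdot\operatorname{poly}(1/\varepsilon,\log n)$. Rescaling $\varepsilon$ completes the proof. ∎

### 4.3 Schatten-norm regression

The last upper bound concerns sample size only; we do not claim that its learner is computationally efficient.

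**Theorem 4.5.** *For $1<p\le2$, $k\ge2$ and $0<\varepsilon\le1$, there is an $\varepsilon$-accurate learner with*
$$m=O_p\left(\frac{n^2}{k\varepsilon^2}\Big(1+\frac\kappa k\Big)\right).$$

We use the noncommutative Burkholder inequality of Junge and Xu (2003). For $2\le q<\infty$ and matrix martingale differences $\Delta_t$, with $\mathbf E_t$ conditioning on the past, it states that
$$\mathbf E\Big\|\sum_t\Delta_t\Big\|_q^q\le C_q\left(\sum_t\mathbf E\|\Delta_t\|_q^q+\mathbf E\Big\|\sum_t\mathbf E_t\Delta_t\Delta_t^\top\Big\|_{q/2}^{q/2}+\mathbf E\Big\|\sum_t\mathbf E_t\Delta_t^\top\Delta_t\Big\|_{q/2}^{q/2}\right).\tag{6}$$
We turn it into a learner by the minimax argument of Abernethy et al. (2009).

*Proof.* Put $K=n^2/k'$. Let $\tilde X$ be the average of $k'$ matrices $n^2X[i,j]e_ie_j^\top$ with independent uniform $(i,j)$. Given $X$,
$$\mathbf E\tilde X\tilde X^\top\preceq XX^\top+K\operatorname{diag}(XX^\top).$$
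The right side has Schatten $q/2$-norm at most $2K$, and the same holds for the transposes. Since $\sum_{i,j}|X_{ij}|^q\le\|X\|_q^q\le1$, applying (6) to the $k'$ summands gives $\mathbf E\|\tilde X\|_q^q=O_q(K^{q-1})$.

Clip the estimator (4) to $[-V/\varepsilon,V/\varepsilon]$. This moves its conditional mean by at most $\varepsilon$. Let $G$ be the clipped value times $\tilde X$. Then $\|\mathbf EG-\nabla L(W)\|_q\le\varepsilon$, and the law of $G$ lies in the convex class $\mathcal C$ defined by
$$\|\mathbf EGG^\top\|_{q/2}\le2VK,\qquad\|\mathbf EG^\top G\|_{q/2}\le2VK,\qquad\mathbf E\|G\|_q^q\le C_q'(VK)^{q-1}\varepsilon^{2-q}.$$

Let $m=\lceil VK/\varepsilon^2\rceil$. Define $U_m(\Theta)=\|\Theta\|_q$ and
$$U_{t-1}(\Theta)=\min_{\|W\|_p\le1}\ \sup_{G\sim\mathcal C}\ \mathbf E\big[\langle W,G\rangle+U_t(\Theta+G)\big].$$
By induction, each $U_t$ is 1-Lipschitz in $\|\cdot\|_q$. At step $t$ the learner plays a minimizer $W_t$ for $\Theta=G_1+\dots+G_{t-1}$. For every $W_\star$ in the ball, this ensures
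$$\mathbf E\sum_t\langle W_t-W_\star,G_t\rangle\le U_0(0).$$

The payoff is affine in $W$ and in the law of $G$, and the ball is compact. The minimax theorem and the Lipschitz property give
$$U_{t-1}(\Theta)=\sup_{G\sim\mathcal C}\big[\mathbf EU_t(\Theta+G)-\|\mathbf EG\|_q\big]\le\sup_{G\sim\mathcal C}\mathbf EU_t(\Theta+G-\mathbf EG).$$
Iterating, $U_0(0)$ is at most the supremum of $\mathbf E\|\sum_t\Delta_t\|_q$ over martingales whose increments have, conditionally, centered laws from $\mathcal C$. Since $VK\le m\varepsilon^2$, each term on the right of (6) is $O_q((m\varepsilon)^q)$. Thus $U_0(0)=O_q(m\varepsilon)$.

The bias of $G_t$ adds at most $2\varepsilon$ per step. By convexity, the average of the $W_t$ has expected excess risk $O_q(\varepsilon)$. Rescaling $\varepsilon$ completes the proof. ∎

## 5 Conclusions and Open Questions

The attribute efficiency of Ridge and Lasso regression does not extend to the trace norm. There, limited observation multiplies the number of attributes by a factor of order $1+n/k$, up to the logarithm in the full-information bound. For constant $k$, a polynomial-size dictionary of linear measurements saves only logarithmic factors.

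Three gaps remain.

* For $1<p<2$ our bounds match only when $\varepsilon^2\le1/\kappa$. At fixed $\varepsilon$, Theorem 2.3 is superlinear in $d$ exactly when $p<4/3$. We do not know whether $4/3$ is a true threshold.
* For general dictionaries, the optimal dependence on $k$ and $\varepsilon$ is open.
* For the trace norm, we have not settled the range $\varepsilon<1/n$, or the logarithmic factor when $k=n^{2-o(1)}$.

## References

Abernethy, J., Agarwal, A., Bartlett, P., and Rakhlin, A. A stochastic view of optimal regret through minimax duality. *COLT*, 2009.

Allen-Zhu, Z., Liao, Z., and Orecchia, L. Spectral sparsification and regret minimization beyond matrix multiplicative updates. *STOC*, 2015.

Alon, N., Babai, L., and Itai, A. A fast and simple randomized parallel algorithm for the maximal independent set problem. *J. Algorithms*, 1986.

Barnes, L., Han, Y., and Özgür, A. Lower bounds for learning distributions under communication constraints via Fisher information. *JMLR*, 2020.

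Batson, J., Spielman, D., and Srivastava, N. Twice-Ramanujan sparsifiers. *SIAM J. Comput.*, 2012.

Ben-David, S. and Dichterman, E. Learning with restricted focus of attention. *JCSS*, 1998.

Bullins, B., Hazan, E., and Koren, T. The limits of learning with missing data. *NIPS*, 2016.

Cesa-Bianchi, N., Shalev-Shwartz, S., and Shamir, O. Efficient learning with partially observed attributes. *ICML*, 2010.

Clarkson, K., Hazan, E., and Woodruff, D. Sublinear optimization for machine learning. *J. ACM*, 2012.

Gill, R. and Levit, B. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1995.

Gonen, A., Rosenbaum, D., Eldar, Y., and Shalev-Shwartz, S. Subspace learning with partial information. *JMLR*, 2016.

Gordon, Y. and Lewis, D. Absolutely summing operators and local unconditional structures. *Acta Math.*, 1974.

Hardt, M. and Price, E. The noisy power method: a meta algorithm with applications. *NIPS*, 2014.

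Hazan, E. and Koren, T. Linear regression with limited observation. *ICML*, 2012.

Jaggi, M. Revisiting Frank–Wolfe: projection-free sparse convex optimization. *ICML*, 2013.

Junge, M. and Xu, Q. Noncommutative Burkholder/Rosenthal inequalities. *Ann. Probab.*, 2003.

Kakade, S., Shalev-Shwartz, S., and Tewari, A. Regularization techniques for learning with matrices. *JMLR*, 2012.

Kotłowski, W. and Neu, G. Bandit principal component analysis. *COLT*, 2019.

Kukliansky, D. and Shamir, O. Attribute efficient linear regression with distribution-dependent sampling. *ICML*, 2015.

Lieb, E. and Thirring, W. Inequalities for the moments of the eigenvalues of the Schrödinger Hamiltonian and their relation to Sobolev inequalities. In *Studies in Mathematical Physics*, 1976.

Rohde, A. and Tsybakov, A. Estimation of high-dimensional low-rank matrices. *Ann. Statist.*, 2011.

Steinhardt, J. and Liang, P. Adaptivity and optimism: an improved exponentiated gradient algorithm. *ICML*, 2014.

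Vershynin, R. *High-Dimensional Probability*. Cambridge University Press, 2018.

## A Proofs

### A.1 Proof of Lemma 3.1

The assumptions on $\varepsilon$ ensure that $12\sigma^2/\rho\le\delta\le1/12$.

*Truncation.* The law (1) is unbounded, so we compare it with the admissible law that replaces $X$ by $0$ whenever $\|X\|_q>1$.

We have $\|Z\|_\infty\le3\sqrt n$ with probability $1-e^{-\Omega(n)}$ (Vershynin, 2018, Corollary 7.3.3). On this event, $\sigma\|Z\|_q\le3\sigma n^{1/2+1/q}=1/4$. Together with (2), this gives
$$\zeta:=\Pr[\|X\|_q>1]=e^{-\Omega(n)},$$
where the probability includes the draw of $s$.

The two training sets differ with probability at most $m\zeta$, and the excess risk under the admissible law never exceeds $2$. On average over $s$, the largest difference between the two risk functions on the ball is at most
$$\mathbf E\big[(1+\|X\|_2)^2\,\mathbf 1\{\|X\|_q>1\}\big]=O(n\sqrt\zeta).$$
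So the learner's expected excess risk under (1), averaged over $s$, is at most $\varepsilon+e^{-\Omega(n)}\le2\varepsilon$.

*The learner's risk.* Write $\alpha=\langle W,A\rangle\in[-1,1]$. Under (1),
$$L(W)=\frac12\left[\frac{(\alpha-1)^2}{16}+\Big(\frac\alpha4+\delta\langle W,S\rangle\Big)^2+\sigma^2\|W\|_2^2\right].$$
Define
$$g(\alpha)=\frac{(\alpha-1)^2+\alpha^2}{32}+\frac{\sigma^2\alpha^2}2.$$
Its minimizer is $\alpha_\star=1/(2+16\sigma^2)\in[1/3,1/2]$. Since $\|W\|_2\ge|\alpha|$,
$$L(W)\ge g(\alpha_\star)+\frac\delta4\langle\alpha W,S\rangle .$$
Let $\hat S=\sum_i\hat s_iF_i$ be the posterior mean of $S$. Conditioning on the observations and the seed, and using $\|\alpha\hat W\|_p\le1$, we get
$$\mathbf EL(\hat W)\ge g(\alpha_\star)-\frac\delta4\,\mathbf E\|\hat S\|_q.\tag{7}$$

*A comparator.* Let $W_\star=\alpha_\star A-S/(2\rho)$. By (2), $\|W_\star\|_p\le1$. Put $\tau=\|S\|_2^2/(2\rho)\le1/2$. As $\langle A,S\rangle=0$,
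$$L(W_\star)=g(\alpha_\star)-\frac{\alpha_\star\delta\tau}4+\frac{\delta^2\tau^2}2+\frac{\sigma^2\tau}{4\rho}\le g(\alpha_\star)-\frac{\delta\tau}{24}.$$
Hence $\mathbf EL(W_\star)\le g(\alpha_\star)-c_0\delta/48$. The average excess risk is at most $2\varepsilon=c_0\delta/96$, so (7) yields
$$\mathbf E\|\hat S\|_q\ge c_0/24.\tag{8}$$

*Conclusion.* Let $\gamma=\mathbf E|\hat s|^2/D$. In the rank-one family, $\|\hat S\|_q=|\hat s|/\sqrt n$, so $\mathbf E\|\hat S\|_q\le\sqrt\gamma$.

In the high-rank family, $\mathbf E\|\hat S\|_2\le\sqrt{\kappa\gamma}$. Jensen's inequality gives $\mathbf E\|\hat S\|_\infty\le\mathbf E\|S\|_\infty\le n^{-1/q}$. By interpolation and Hölder's inequality,
$$\mathbf E\|\hat S\|_q\le\big(\mathbf E\|\hat S\|_2\big)^{2/q}\big(\mathbf E\|\hat S\|_\infty\big)^{1-2/q}\le\gamma^{1/q},$$
where we used $\kappa=n^{1-2/q}$. In both cases (8) gives the claimed lower bound on $\gamma$. ∎

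### A.2 Proof of Lemma 3.2

We bound the trace of the Fisher information, in the manner of the van Trees method (Gill and Levit, 1995; see Barnes et al., 2020, for its use under information constraints). Fix the learner's seed, and assume without loss of generality that it makes exactly $k$ readings of each example.

*The likelihood.* Subtract the known matrix $A/4$ and divide by $\sigma$. Example $t$ becomes $\xi_t\theta+Z_t$, where $\theta=(A/4+\delta S)/\sigma$.

Apply Gram–Schmidt to the attributes read from each example, in the order they are read. The observations are then equivalent to
$$o_{tj}=\langle M_{tj},\xi_t\theta+Z_t\rangle,\qquad j\le k.$$
Here $M_{t1},\dots,M_{tk}$ are orthonormal, and each is determined by earlier observations. If a reading is linearly dependent on earlier readings of the same example, set $M_{tj}=0$ and let $o_{tj}$ be a fresh standard Gaussian. Given the signs and all earlier readings, $z_{tj}=o_{tj}-\xi_t\langle M_{tj},\theta\rangle$ is a standard Gaussian.

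Let $\Pi_t$ project onto the span of the $M_{tj}$, and put $\psi_t=\sum_jo_{tj}\langle M_{tj},\theta\rangle$. Averaging over the signs, the density of the transcript $o$ relative to the standard Gaussian measure is
$$f(o\mid s)=\prod_t\cosh(\psi_t)\,e^{-\|\Pi_t\theta\|_2^2/2}.$$
The gradient in $\theta$ of the logarithm of the $t$-th factor is
$$R_t=\tanh(\psi_t)\sum_jo_{tj}M_{tj}-\Pi_t\theta=\tanh(\psi_t)\,\Pi_tZ_t+(\xi_t\tanh\psi_t-1)\,\Pi_t\theta.\tag{9}$$

The product remains a density if each example is given its own parameter $\theta_t$. Differentiating its integral in $\theta_t$ and $\theta_{t'}$ shows that $\mathbf E[R_t\otimes R_{t'}]=0$ for $t\ne t'$. So, for fixed $s$,
$$\mathbf E|\nabla_s\log f|^2=\frac{\delta^2}{\sigma^2}\sum_tI_t,\qquad I_t=\mathbf E\sum_i\langle F_i,R_t\rangle^2.\tag{10}$$

*A moment bound.* Consider a vector sum $Y=\sum_jz_jw_j$, where the $z_j$ are conditionally standard Gaussian, the $w_j$ are predictable, and $\sum_j|w_j|^2\le\Lambda$. Then
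$$\mathbf E|Y|^2\le\Lambda,\qquad\mathbf E|Y|^4\le3\Lambda^2.\tag{11}$$
The first bound is orthogonality of the increments. For the second, let $Y_j$ be the partial sums and $\Lambda_j=\Lambda-\sum_{i\le j}|w_i|^2$. The conditional mean of $|Y_j|^4$ is at most $|Y_{j-1}|^4+6|w_j|^2|Y_{j-1}|^2+3|w_j|^4$. Hence $|Y_j|^4+6\Lambda_j|Y_j|^2+3\Lambda_j^2$ is a supermartingale, and it starts at $3\Lambda^2$.

*The information in one example.* Let $\mu_s=\max_\Pi\|\Pi\theta\|_2^2$. Bound (11) applies to $Y=(\langle F_i,\Pi_tZ_t\rangle)_i$ with $\Lambda=\lambda$, and to $\langle\theta,\Pi_tZ_t\rangle$ with $\Lambda=\mu_s$.

Since $\mathbf E[\xi_t\mid o,s]=\tanh\psi_t$, the first expression in (9) equals $\mathbf E[\xi_t\Pi_tZ_t\mid o,s]$. Jensen's inequality gives $I_t\le\mathbf E|Y|^2\le\lambda$.

Now suppose $\mu_s\le1$. From $\psi_t=\xi_t\|\Pi_t\theta\|_2^2+\langle\theta,\Pi_tZ_t\rangle$ we get $\mathbf E\psi_t^4=O(\mu_s^2)$. Also $\sum_i\langle F_i,\Pi_t\theta\rangle^2\le\lambda\mu_s$. The second expression in (9), together with $|\tanh\psi|\le\min\{1,|\psi|\}$, gives
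$$I_t\le2\sqrt{\mathbf E\psi_t^4\cdot\mathbf E|Y|^4}+8\lambda\mu_s=O(\lambda\mu_s).$$
In all cases, therefore, $I_t\le C\lambda\min\{1,\mu_s\}$.

*The posterior mean.* Integration by parts gives
$$\int_{-1}^1s_if\,ds_i=\int_{-1}^1\frac{1-s_i^2}2\,\partial_if\,ds_i.$$
Thus $\hat s_i=\mathbf E\big[\tfrac12(1-s_i^2)\,\partial_i\log f\mid o\big]$, and so $\mathbf E|\hat s|^2\le\frac14\mathbf E|\nabla_s\log f|^2$. The lemma follows from (10) and $\mathbf E_s\min\{1,\mu_s\}\le\min\{1,\mu\}$. ∎

### A.3 Proof of Lemma 3.3

Both distributions are sub-Gaussian: $\mathbf E\exp\big(n(z^\top u)^2/C\big)\le2$ for every unit vector $z$. By the spectral decomposition, $u^\top Q_ju/\tau$ is a combination of such squares with nonnegative weights of total at most one. Convexity gives $\mathbf E\exp\big(nu^\top Q_ju/(C\tau)\big)\le2$. Bound the maximum of these exponentials by their sum and apply Jensen's inequality. ∎

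### A.4 Proof of Lemma 4.2

Define
$$\Psi(\Theta)=\max_{\beta:\ \beta I+\Theta\succ0}\Big\{-\beta-\frac1r\operatorname{tr}(\beta I+\Theta)^{-r}\Big\}.$$
The objective is concave in $\beta$, and at $\Theta_t$ its derivative vanishes at $\beta_t$. We have $\Psi(0)=-(1+1/r)N^{1/(r+1)}$. Also $\Psi(\Theta)\le\lambda_{\min}(\Theta)\le\operatorname{tr}(P\Theta)$ for every density matrix $P$.

Fix $t$ and put $Y=\eta B_t^{1/2}G_tB_t^{1/2}$. Then $I+Y+rY^2\succ0$, and
$$(\beta_tI+\Theta_{t+1})^{-1}=B_t^{1/2}TB_t^{1/2},\qquad T=(I+Y+rY^2)^{-1}.$$
For real $x$ and $z=rx$, Bernoulli's inequality gives
$$(1+x+rx^2)^r\ge1+z+z^2\ge\frac1{1-z+z^2}.$$
Hence $T^r\preceq I-rY+r^2Y^2$.

The inequality of Lieb and Thirring (1976) states that $\operatorname{tr}(B^{1/2}TB^{1/2})^r\le\operatorname{tr}(B^rT^r)$ for $B,T\succeq0$ and $r\ge1$. Therefore
$$\operatorname{tr}(\beta_tI+\Theta_{t+1})^{-r}\le\operatorname{tr}B_t^r-r\eta\operatorname{tr}(P_tG_t)+r^2\eta^2\operatorname{tr}(P_tG_tB_tG_t).$$
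Using $\beta_t$ as a candidate in the definition of $\Psi(\Theta_{t+1})$, we obtain
$$\Psi(\Theta_{t+1})\ge\Psi(\Theta_t)+\eta\operatorname{tr}(P_tG_t)-r\eta^2\operatorname{tr}(P_tG_tB_tG_t).$$
Sum over $t$, use $\Psi(\Theta_{m+1})\le\operatorname{tr}(P\Theta_{m+1})$, and divide by $\eta$. ∎

### A.5 Proof of Lemma 4.3

Drop the index $t$ and condition also on the example. The estimates $\phi$ and $\tilde X$ are independent and unbiased, which gives the first claim.

Write $j'=n+j$ and $E_{ij}=\mathcal H(e_ie_j^\top)$. For every vector $z$, the Cauchy–Schwarz inequality gives
$$z^\top E_{ij}BE_{ij}z\le\Big(|z_{j'}|\sqrt{B[i,i]}+|z_i|\sqrt{B[j',j']}\Big)^2\le\big(B[i,i]+B[j',j']\big)(z_i^2+z_{j'}^2).$$
Rows and columns of $X$ have norm at most one, so
$$\sum_{i,j}\frac{X_{ij}^2}{\pi_{ij}}E_{ij}BE_{ij}\preceq n\operatorname{tr}B\sum_{i,j}X_{ij}^2\big(e_ie_i^\top+e_{j'}e_{j'}^\top\big)\preceq(n\operatorname{tr}B)\,I .$$
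Since $\operatorname{tr}B^{r+1}=1$, we have $B\preceq I$, and Hölder's inequality gives $\operatorname{tr}B\le N^{r/(r+1)}$. Averaging $k'$ independent draws,
$$\mathbf E\big[\mathcal H(\tilde X)B\mathcal H(\tilde X)\big]\preceq\mathcal H(X)B\mathcal H(X)+\frac{n\operatorname{tr}B}{k'}I\preceq\Big(1+\frac{nN^{r/(r+1)}}{k'}\Big)I .$$
Multiplying by $\mathbf E[\phi^2\mid X,y]\le V$ and averaging over the example completes the proof. ∎
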